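# Split Augmented Langevin Sampling Runs at Inverse Temperature $2-\tau\rho$

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Alternated Split Augmented Langevin (CASAL) enforces a hard constraint by tying a noisy variable to a noiseless feasible one, through a penalty $\rho$ and a Lagrange multiplier. We ask at which temperature this pair equilibrates. For a step size $\tau\le1/\rho$, we prove that the output follows a reflected Langevin diffusion whose equilibrium is the constrained target raised to the power $2-\tau\rho$. The error is $O(\log\rho/\sqrt\rho)$ in Wasserstein distance, uniformly in time. The result holds on compact connected smooth constraint manifolds of any codimension, with or without boundary, and needs no convexity. With small steps and a large penalty, CASAL therefore samples the square of its target. In latent space, the exponent also depends on the normalization of the decoder. Rescaling the noise removes the bias and gives a split sampler with a convergence guarantee under non-convex constraints.

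## 1 Introduction

Samples from a generative model of a physical system often have to satisfy a conservation law or avoid a forbidden region. Blanke, Qu, Shamekh and Gentine (2025) proposed CASAL for this task. A variable $x$ takes Langevin steps, a variable $z$ takes projected gradient steps on the constraint set $\mathcal C$, and an augmented Lagrangian holds them together. The iteration is derived from a relaxed variational problem, whose solution tends to the constrained target $p_{\mathcal C}$ as the penalty grows.

Only $x$ receives noise, yet it has to drag $z$ along. In optimization this only slows the iterates. In sampling, extra friction without extra noise changes the equilibrium. We determine that change, and how it interacts with the multiplier, the alternating updates and the geometry of $\mathcal C$.

**Contributions.** We find a conservation law in which the coupling force and the multiplier cancel exactly. From it we prove a non-asymptotic temperature law for a family of split iterations (Theorem 4.1). For CASAL the inverse temperature is $2-\tau\rho$. Among steps $\tau\le1/\rho$, it is correct only at $\tau=1/\rho$, where the method collapses to a projected Langevin step. With vanishing steps it tends to $2$, so the convergence to the relaxed solution asserted by Blanke et al. fails. We then give two one-line corrections, each reaching accuracy $\epsilon$ in $\tilde O(\epsilon^{-2})$ iterations on non-convex constraints.

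## 2 Problem formulation

**Assumptions.** The potential $f\in C^\infty(\mathbb R^d)$ has a $\beta$-Lipschitz gradient. The set $\mathcal C\subset\mathbb R^d$ is a compact connected smooth submanifold of positive dimension, possibly with boundary. Examples are energy spheres, their sections by a mass constraint, and smooth domains with obstacles removed.

**Tempered targets.** For $b>0$, let $\pi_b$ be the probability measure proportional to $e^{-bf}\,\mathrm{vol}_{\mathcal C}$. The constrained target is $p_{\mathcal C}=\pi_1$, and $\pi_b\propto p_{\mathcal C}^{\,b}$.

**Split iterations.** Let $P_{\mathcal C}$ be any measurable nearest-point map, let $\theta:=\tau\rho$, and let the $w_t$ be independent standard Gaussian vectors. We study

$$
\begin{aligned}
x_{t+1}&=x_t-\tau\nabla f(x_t)-\theta\,(x_t-z_t+\mu_t)+\sigma\sqrt{2\tau}\,w_t,\\
z_{t+1}&=P_{\mathcal C}\big(z_t+\omega\,(x_{t+1}+\mu_t-z_t)\big),\\
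\mu_{t+1}&=\mu_t+\tau\gamma\,(x_{t+1}-z_{t+1}),
\end{aligned}\tag{2.1}
$$

with $\theta,\omega\in(0,1]$, $\gamma\in[0,1]$ and $z_0\in\mathcal C$. The output is $z_t$.

**Example 2.1** [CASAL]. The method of Blanke et al. has $\omega=\theta$ and $\sigma=1$. Their Algorithm 1 uses $\gamma=1/\rho$, and their Algorithm 2 uses $\gamma=1$.

**Example 2.2** [Exact projection]. The choice $\omega=1$ gives $z_{t+1}=P_{\mathcal C}(x_{t+1}+\mu_t)$, as in the classical alternating direction method of multipliers.

**Objective.** We want the law of $z_t$, with an error bound that is uniform in $t$ and in $\tau$.

## 3 A conservation law for split iterations

The results of this section hold for every nonempty compact set $\mathcal C$. All proofs are in Appendix A. Define

$$
\begin{aligned}
\xi_t&:=-\tau\nabla f(x_t)+\sigma\sqrt{2\tau}\,w_t, & r_t&:=x_t+\mu_t-z_t,\\
v_t&:=x_{t+1}+\mu_t-z_t, & N_t&:=\tfrac\theta\omega\,(z_t+\omega v_t-z_{t+1}).
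\end{aligned}
$$

Here $\xi_t$ is the Langevin increment, $r_t$ and $v_t$ are residuals, and $N_t$ is the reaction of the constraint.

**Proposition 3.1** [Conservation]. *Every step satisfies*

$$
(1-\theta)(x_{t+1}-x_t)+\frac\theta\omega\,(z_{t+1}-z_t)=\xi_t-N_t. \tag{3.1}
$$

*Moreover, $|N_t|\le\theta|v_t|$, $\ |z_{t+1}-z_t|\le2\omega|v_t|$ and $|x_{t+1}+\mu_t-z_{t+1}|\le|v_t|$.*

The multiplier has dropped out of (3.1). The next result shows that $x$ and $z$ move together. We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector.

**Proposition 3.2** [Residuals]. *There are $\rho_0$ and $K_0\ge1$, depending only on $\mathcal C$, $f$ and an upper bound for $\sigma$, such that for $\rho\ge\rho_0$ and $p\ge2$,*

$$
\|r_t\|_p,\ \|v_t\|_p,\ \|\mu_t\|_p\le B_p:=K_0\sqrt{p/\rho}. \tag{3.2}
$$

*This holds for all $t$ if $x_0=z_0$ and $\mu_0=0$. It holds for all large $t$, from any start in $L^p$, if $\gamma>0$ and $\sum_t\tau_t=\infty$. The parameters $\tau$ and $\omega$ may vary with $t$.*

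Informally, the pair then behaves as one particle with friction

$$
b:=1-\theta+\theta/\omega\ \ge1 .
$$

Dividing (3.1) by $b$ divides the drift by $b$ and the noise variance by $b^2$, so the inverse temperature should be $b/\sigma^2$. The difficulty is $N_t$. In positive codimension it has size $\tau\sqrt\rho$, far larger than the drift. Through the curvature of $\mathcal C$, it could leave a bias that survives as $\rho\to\infty$. We prove that it does not.

## 4 Non-asymptotic analysis

### 4.1 The temperature law

Let $(Z_s)$ be the diffusion on $\mathcal C$, normally reflected at $\partial\mathcal C$, with generator

$$
L=\frac{\sigma^2}{b^2}\,\Delta_{\mathcal C}-\frac1b\,\nabla_{\mathcal C}f\cdot\nabla_{\mathcal C}.
$$

Its invariant law is $\pi_{b/\sigma^2}$. We write $W_1$ for the Euclidean 1-Wasserstein distance.

**Theorem 4.1** [Temperature law]. *Fix $\bar b\ge1$. There are $K,c>0$, depending only on $\mathcal C$, $f$ and $\bar b$, with the following property. Let $\rho\ge2$, $b\le\bar b$ and $1\le\sigma^2\le\bar b$. Start (2.1) from $x_0=z_0=Z_0\in\mathcal C$ and $\mu_0=0$. Then*

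$$
\sup_{t\ge0}W_1\big(\mathrm{law}(z_t),\mathrm{law}(Z_{t\tau})\big)\le K\,\frac{\log\rho}{\sqrt\rho},
$$

*and, for all $t$,*

$$
W_1\big(\mathrm{law}(z_t),\pi_{b/\sigma^2}\big)\le K\Big(e^{-c\tau t}+\frac{\log\rho}{\sqrt\rho}\Big).
$$

The constants do not depend on $\tau$, $\omega$ or the dual gain $\gamma$.

### 4.2 Consequences for CASAL

**Corollary 4.2** [What CASAL samples]. *Run CASAL with $\rho\ge2$ and $\gamma\in(0,1]$, from an initial law with finite moments of all orders. Let the steps be non-increasing, with $\sum_t\tau_t=\infty$ and $\rho\tau_t\le1$ for large $t$. Put $\theta=\lim_t\rho\tau_t$. Then, with $K=K(\mathcal C,f)$,*

$$
\limsup_{t\to\infty}W_1\big(\mathrm{law}(z_t),\pi_{2-\theta}\big)\le K\,\frac{\log\rho}{\sqrt\rho}.
$$

If $f$ is not constant on $\mathcal C$, the map $b\mapsto\pi_b$ is continuous and injective. So CASAL is consistent as $\rho\to\infty$ if and only if $\theta\to1$. At $\theta=1$, substitution in (2.1) gives

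$$
z_{t+1}=P_{\mathcal C}\big(z_t-\tau\nabla f(x_t)+\sqrt{2\tau}\,w_t\big).
$$

This is projected Langevin with the gradient evaluated at $x_t$. At the other end, the step condition $4\tau(\beta+4\rho)\le1$ used in the analysis of Blanke et al. forces the exponent to be at least $31/16$.

Their relaxed solution $q_\star$ minimizes $D(q^x\|p)+\frac\rho2\mathbb E_q|x-z|^2$ subject to $z\in\mathcal C$ and $\mathbb E_q[x-z]=0$. Here $p\propto e^{-f}$ and $D$ is the Kullback–Leibler divergence.

**Corollary 4.3** [No convergence to the relaxed solution]. *Suppose that $\mathcal C$ is full-dimensional, $e^{-f}$ is integrable, and $f$ is not constant on $\mathcal C$. Run CASAL as in Corollary 4.2 with $\tau_t=(t+1)^{-1/2}$, and let $\bar q_t=\frac1t\sum_{s<t}\mathrm{law}(x_s)$. For every sufficiently large $\rho$,*

$$
\liminf_{t\to\infty}D(\bar q_t\|q_\star^x)>0 .
$$

A Gaussian restricted to a ball is an example. The mixing rate proposition of Blanke et al., read as in its proof as a statement about $\bar q_t$, asserts convergence to zero in this convex setting. It assumes a deterministic bound on $|r_t|$. Gaussian noise rules that out, and Corollary 4.3 shows that the moment bounds (3.2) cannot replace it. Their argument transports $x$ and $z$ by two separate optimal couplings, and then evaluates the penalty as if the resulting pair had the joint law $q_\star$.

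### 4.3 Restoring the temperature

**Corollary 4.4** [Corrected samplers]. *Fix $\theta\in(0,1]$ and modify CASAL in either of two ways:*

1. *replace the noise $\sqrt{2\tau}\,w_t$ by $\sqrt{2\tau(2-\tau\rho)}\,w_t$;*
2. *replace the $z$-update by the exact projection of Example 2.2.*

*Start as in Theorem 4.1. For small $\epsilon$, suitable choices $\rho=O(\epsilon^{-2}\log^2(1/\epsilon))$ and $\tau=\theta/\rho$ give $W_1(\mathrm{law}(z_T),p_{\mathcal C})\le\epsilon$ after $T=O(\theta^{-1}\epsilon^{-2}\log^3(1/\epsilon))$ iterations.*

Both modifications make $b/\sigma^2=1$, so this is immediate from Theorem 4.1. Neither needs an extra score evaluation or projection.

## 5 Application to physically constrained sampling

### 5.1 Latent sampling under mass and energy constraints

With a decoder $A\in\mathbb R^{k\times d}$ and a constraint set $\mathcal C\subset\mathbb R^k$, the splitting constraint is $Ax=z$. The coupling term of the $x$-update becomes $\tau\rho A^\top(Ax_t-z_t+\mu_t)$. In the other two updates, $x_{t+1}$ becomes $Ax_{t+1}$.

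**Corollary 5.1** [Decoder scale]. *Suppose that $A^\top A=c_AI$, that $P_{\mathcal C}$ maps the range of $A$ into itself, and that $A^{-1}\mathcal C$ satisfies the assumptions of Section 2. Let $c_A\rho\ge2$ and $\tau\rho\le\min(1,1/c_A)$. Start latent CASAL from $z_0=Ax_0\in\mathcal C$ and $\mu_0=0$. Then $z_t=A\zeta_t$, and $\zeta_t$ obeys Theorem 4.1 on $A^{-1}\mathcal C$, with penalty $c_A\rho$ and inverse temperature*

$$
b=1+c_A(1-\tau\rho).
$$

This covers $\mathcal C=\{|z|^2=E,\ \sum_iz_i=M\}$ with $E>M^2/k$, and a Fourier decoder with $d\ge3$ that contains the constant mode. Orthonormal modes give $c_A=1$. Modes of unit mean square on a $k$-point grid give $c_A=k$, so with small steps the exponent is close to $k+1$. The normalization of the transform thus changes the distribution being sampled. Taking $\sigma^2=b$ removes the effect.

### 5.2 Gaussian targets at finite penalty

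The cooling is not an artifact of large $\rho$. For an affine constraint, it can be computed at every penalty.

**Proposition 5.2** [Exact variance]. *Let $f(x)=\alpha|x|^2/2$, let $\mathcal C$ be an affine subspace, and fix $\alpha,\rho,\gamma>0$. As $\tau\to0$, the stationary variance of the CASAL output along any unit direction of $\mathcal C$ tends to*

$$
\frac1\alpha\cdot\frac{\alpha\rho+\alpha\gamma+2\gamma\rho}{\alpha^2+2\alpha\rho+\alpha\gamma+4\gamma\rho}.
$$

The target variance is $1/\alpha$. The second factor is always below $1$, and it is at most $1/2$ when $\gamma\le\alpha$. For $\alpha=\gamma=1$ it equals $1/2$ at every $\rho$.

## 6 Related work

**Split and primal-dual sampling.** CASAL builds on the primal-dual sampler of Chamon et al. (2024). Split Gibbs samplers (Vono et al., 2019) randomize both variables, and their bias vanishes as the coupling tightens. Burger et al. (2024) showed that a different primal-dual Langevin algorithm has a stationary bias, which vanishes under regularity assumptions as the dual-to-primal step ratio grows. The bias found here remains at infinite coupling. We know of no earlier result that identifies it, or that proves convergence of (2.1) on non-convex sets.

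**Stiff limits.** In physics, two particles joined by a stiff spring are known to act as one particle at the friction-weighted temperature (Wang and Grosberg, 2020). This predicts the exponent $2$ in continuous time without constraints. The term $-\tau\rho$ comes from the alternating updates. Katzenberger (1991) gives finite-horizon limits for processes forced onto a manifold. Our corrector is an instance of the perturbed test function method (Kushner, 1984).

**Projected Langevin.** The closest quantitative result is due to Ni et al. (2026). For projected Langevin on full-dimensional non-convex $C^5$ domains, they prove a $W_1$ error of order $\sqrt\tau\log(1/\tau)$, and they also treat stochastic gradients. We share their use of the smoothed Neumann semigroup; see also Costantini et al. (1998). Theorem 4.1 obtains the corresponding rate in $\rho$ for a stiff three-variable chain, in any codimension and uniformly over $\tau\le1/\rho$.

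## 7 Conclusion

Splitting a Langevin sampler adds friction, and the noise must be increased to match. For CASAL the missing factor in the noise variance is $2-\tau\rho$, and the multiplier does not supply it. At large penalty, the uncorrected output follows a diffusion on $\mathcal C$ with all potential barriers multiplied by this factor. Any gain in exploration must therefore come from moderate penalties.

Our constants are not explicit in the dimension. We have not treated sets with corners, general decoders, or the time-dependent scores of diffusion models, although identity (3.1) holds for any drift.

## Appendix A: Proofs

Put $\delta=\rho^{-1/2}$, so that $\tau=\theta\delta^2$. Constants $K$, and those in $O(\cdot)$, depend only on $\mathcal C$, $f$ and $\bar b$. We may assume that $\rho$ is large, since the $W_1$ distances in the statements are at most $\operatorname{diam}\mathcal C$. Within one step we drop the index $t$, mark $t+1$ by $+$, and write

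$$
u=z_+-z,\qquad r'=v-u=x_++\mu-z_+ .
$$

### A.1 Proof of Proposition 3.1

By definition,

$$
x_+-x=\xi-\theta r,\qquad v=(1-\theta)r+\xi,\qquad \tfrac\theta\omega u=\theta v-N. \tag{A.1}
$$

These give (3.1). Since $z\in\mathcal C$ competes in the projection, $|u-\omega v|\le\omega|v|$. Hence $|N|\le\theta|v|$ and $|u|\le2\omega|v|$. Squaring also gives $|u|^2\le2\omega\,u\cdot v\le 2u\cdot v$. Thus $|r'|^2=|v|^2-2u\cdot v+|u|^2\le|v|^2$. ∎

### A.2 Proof of Proposition 3.2

If $Y$ is independent of a standard Brownian motion $(W_s)$, the formulas of Itô and Hölder give $\frac{d}{ds}\|Y+W_s\|_p^2\le d+p$. With (A.1) and convexity of $\|\cdot\|_p^2$, this yields

$$
\|v\|_p^2\le(1-\theta)\|r\|_p^2+\theta\big(\delta^4\|\nabla f(x)\|_p^2+2\sigma^2(d+p)\delta^2\big).
$$

Suppose that $\|r\|_p,\|\mu\|_p\le B$, where $B\ge B_p$. Then $\|\nabla f(x)\|_p\le\max_{\mathcal C}|\nabla f|+2\beta B$. For large $K_0$ and $\rho_0$, the bracket is at most $B^2/4$. In particular, $\|v\|_p\le B$.

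The dual step reads

$$
\mu_+=(1-\tau\gamma)\mu+\tau\gamma r',\qquad r_+=r'+\tau\gamma(r'-\mu). \tag{A.2}
$$

Since $|r'|\le|v|$, we have $\|r_+\|_p\le\|v\|_p+2\theta\delta^2B$. For $\delta^2\le1/32$, it follows that

$$
\max\big(\|v\|_p^2,\|r_+\|_p^2\big)\le(1-\theta)\|r\|_p^2+\theta B^2/2,\qquad
\|\mu_+\|_p\le(1-\tau\gamma)\|\mu\|_p+\tau\gamma\|v\|_p .
$$

So the bound $B$ propagates, which proves the first claim.

For the second claim, $B_\infty=\limsup_t\max(\|r_t\|_p,\|\mu_t\|_p)$ is finite by the same propagation. Take any $B>\max(B_\infty,B_p)$. The last display holds for large $t$, and $\sum\theta_t=\sum\tau_t\gamma=\infty$. It gives the bound $B/\sqrt2$ successively for the upper limits of $\|r_t\|_p$, $\|v_t\|_p$ and $\|\mu_t\|_p$. Hence $B_\infty\le\max(B_\infty,B_p)/\sqrt2$, and so $B_\infty<B_p$. ∎

### A.3 One-step expansion

Let $\Pi(z)$ be the orthogonal projector onto the tangent space at $z$, and let $\Pi^\perp=I-\Pi$. Let $\nu$ be the outward unit normal to $\partial\mathcal C$ within the tangent space. By compactness, $\Pi$ is Lipschitz on $\mathcal C$, and

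$$
|\Pi^\perp(z')(z-z')|\le K|z-z'|^2\qquad\text{for all }z,z'\in\mathcal C. \tag{A.3}
$$

Since $z_+$ is a nearest point, $\Pi(z_+)N=\ell\,\nu(z_+)$ with $0\le\ell\le\theta|v|$. Here $\ell=0$ unless $z_+\in\partial\mathcal C$.

Write $|\varphi|_k$ for the $C^k(\mathcal C)$ norm. Extend each $\varphi\in C^3(\mathcal C)$ to $\mathbb R^d$ in three steps: extend it past $\partial\mathcal C$ by higher-order reflection, make it constant along normal fibres, and cut it off away from $\mathcal C$. This is linear and multiplies the norms with $k\le3$ by at most $K$. On $\mathcal C$, the extension satisfies

$$
\nabla\varphi=\nabla_{\mathcal C}\varphi,\qquad \operatorname{tr}\nabla^2\varphi=\Delta_{\mathcal C}\varphi,\qquad \Pi^\perp\nabla^2\varphi\,\Pi^\perp=0. \tag{A.4}
$$

Define

$$
\kappa=\frac{1-\theta}b,\qquad \lambda=(1-\omega)(1-\theta)^2,\qquad \eta=\frac{\kappa\theta\lambda}{b(1-\lambda)}.
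$$

We have $1-\lambda\ge\max(\theta,\omega)$, so $\kappa,\eta\in[0,1]$. The corrected test function is

$$
\Phi_\varphi(z,r)=\varphi(z+\kappa r)-\eta\,Q(z,r),\qquad Q(z,r)=\nabla^2\varphi(z)\big[\Pi(z)r,\Pi^\perp(z)r\big].
$$

Under (3.2),

$$
\mathbb E|\Phi_\varphi(z,r)-\varphi(z)|\le K\big(\delta|\varphi|_1+\delta^2|\varphi|_2\big). \tag{A.5}
$$

**Lemma A.1** [One step]. *Assume (3.2) for $p=3$ and $p=\log\rho$. Put $\bar\delta=eB_{\log\rho}=eK_0\,\delta\sqrt{\log\rho}$. Then*

$$
\Big|\,\mathbb E\big[\Phi_\varphi(z_+,r_+)-\Phi_\varphi(z,r)-\tau L\varphi(z)+b^{-1}\ell\,\partial_\nu\varphi(z_+)\big]\Big|\le K\big(\tau\delta\,|\varphi|_3+\bar\delta\,|\varphi|_2\,\mathbb E\ell\big).
$$

*Proof.* Write $X\approx Y$ when $|\mathbb EX-\mathbb EY|\le K(\tau\delta|\varphi|_3+|\varphi|_2\,\mathbb E[\ell|v|])$. We use Hölder's inequality with the following sizes in $L^3$:

$$
r,\ v,\ r',\ \mu,\ x-z=O(\delta),\qquad u=O(\omega\delta),\qquad \xi=O(\sqrt\tau),\qquad N=O(\theta\delta)=O(\sqrt\tau).
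$$

Let $H=\nabla^2\varphi(z_+)$, and evaluate $\Pi$ and $\nu$ at $z_+$ unless stated otherwise.

*Step 1: Taylor expansion.* Put $m=z+\kappa r$ and $m'=z_++\kappa r'$. Identity (3.1) says that $m'-m=(\xi-N)/b$. Both points lie within $|r|+2|v|$ of $z_+$. Since $\theta\delta^3=\tau\delta$,

$$
\begin{aligned}
\varphi(m')-\varphi(m)&\approx\tfrac1b\nabla\varphi(m)\cdot(\xi-N)+\tfrac1{2b^2}H[\xi-N,\xi-N],\\
\nabla\varphi(m)\cdot N&\approx\ell\,\partial_\nu\varphi(z_+)+H[m-z_+,N].
\end{aligned}
$$

Substituting $m-z_+=\kappa r'-(\xi-N)/b$ cancels the terms $H[\xi,N]$. What remains is

$$
\varphi(m')-\varphi(m)\approx\tfrac1b\nabla\varphi(m)\cdot\xi+\tfrac1{2b^2}H[\xi,\xi]-\tfrac1b\,\ell\,\partial_\nu\varphi(z_+)-\tfrac\kappa bH[r',N]-\tfrac1{2b^2}H[N,N].
$$

In the first term, the noise has conditional mean zero, and we may replace $m$ and $x$ by $z$. In the second, we may replace $H$ by $\nabla^2\varphi(z)$. By (A.4), the sum of these two terms is $\approx\tau L\varphi(z)$.

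*Step 2: the reaction.* By (A.3), $|\Pi^\perp u|\le K\omega^2|v|^2$. Since $N=\theta r'+(\theta-\theta/\omega)u$, we get

$$
N=\ell\nu+\theta\,\Pi^\perp r'+O(\theta|v|^2).
$$

The normal block of $H$ vanishes by (A.4). So $|H[N,N]|\le K|\varphi|_2\,\ell|v|$ and $H[r',N]\approx\theta\,Q(z_+,r')$. Therefore

$$
\varphi(m')-\varphi(m)\approx\tau L\varphi(z)-\tfrac1b\,\ell\,\partial_\nu\varphi(z_+)-\tfrac{\kappa\theta}b\,Q(z_+,r'). \tag{A.6}
$$

*Step 3: the curvature term.* The last term of (A.6) is a priori of order $\tau$, like the generator. We show that it telescopes. From $r'=(1-\omega)v+(\omega/\theta)N$ and $r'=v-u$,

$$
\Pi r'=(1-\omega)\Pi v+\tfrac\omega\theta\,\ell\nu,\qquad \Pi^\perp r'=\Pi^\perp v+O(\omega^2|v|^2).
$$

Moving the base point from $z_+$ to $z$ costs $K|\varphi|_3|u||v|^2$. Hence

$$
Q(z_+,r')=(1-\omega)\,Q(z,v)+O\big(\omega|\varphi|_3|v|^3+\tfrac\omega\theta|\varphi|_2\,\ell|v|\big).
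$$

The noise contributes nothing to $\mathbb EQ(z,v)$, because $\operatorname{tr}(\Pi\,\nabla^2\varphi\,\Pi^\perp)=0$ at $z$. By (A.1), $\mathbb EQ(z,v)=(1-\theta)^2\,\mathbb EQ(z,r)+O(\tau\delta|\varphi|_2)$.

With $q=\mathbb EQ(z,r)$ and $q'=\mathbb EQ(z_+,r')$, we thus have $q'=\lambda q+R$, where

$$
|R|\le K\Big((\omega\delta^3+\tau\delta)\,|\varphi|_3+\tfrac\omega\theta\,|\varphi|_2\,\mathbb E[\ell|v|]\Big).
$$

The definition of $\eta$ gives

$$
\frac{\kappa\theta}b\,q'+\eta\,(q'-q)=\frac{\kappa\theta}{b(1-\lambda)}\,R .
$$

The coefficient of $R$ is at most $\min(1,\theta/\omega)$, so the right side is $\approx0$. Together with (A.6), this gives

$$
\Phi_\varphi(z_+,r')-\Phi_\varphi(z,r)\approx\tau L\varphi(z)-b^{-1}\ell\,\partial_\nu\varphi(z_+).
$$

*Step 4: the dual step and the tail.* By (A.2), $\|r_+-r'\|_3\le K\tau\delta$. So $\Phi_\varphi(z_+,r_+)\approx\Phi_\varphi(z_+,r')$. Finally, with $p=\log\rho$ and $\ell\le\theta|v|$,

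$$
\mathbb E[\ell|v|]\le\bar\delta\,\mathbb E\ell+\theta\,\mathbb E\big[|v|^2\,\mathbf 1_{|v|>\bar\delta}\big]\le\bar\delta\,\mathbb E\ell+\theta\,\bar\delta^{\,2}e^{-p}\le\bar\delta\,\mathbb E\ell+K\tau\delta .\qquad∎
$$

### A.4 Proof of Theorem 4.1

**Smoothing estimates.** Let $(P_s)$ be the Neumann semigroup of $L$, let $\pi=\pi_{b/\sigma^2}$, and let $n=\dim\mathcal C$. We use the classical Gaussian bounds for its kernel (Eidel'man and Ivasishen, 1970; Greiner, 1971):

$$
|\nabla_z^kp_s(z,z')|\le Ks^{-(n+k)/2}e^{-c|z-z'|^2/s},\qquad 0<s\le1,\quad 0\le k\le4.
$$

They are uniform for $(b,\sigma)$ in our compact range. For a 1-Lipschitz function $h$, integrate them against $h(z')-h(z)$. For $s\ge1$, use also the spectral gap of $L$, which is positive because $\mathcal C$ is compact and connected. This gives

$$
|P_sh-h|_0\le K\sqrt s,\qquad |P_sh-\pi h|_k\le Ks^{-(k-1)/2}e^{-cs}\quad(1\le k\le4). \tag{A.7}
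$$

In particular, the second claim of the theorem follows from the first.

Put $s_t=t\tau$ and

$$
\mathcal E=\sup_tW_1\big(\mathrm{law}(z_t),\mathrm{law}(Z_{s_t})\big)\le\operatorname{diam}\mathcal C .
$$

We bound $\mathcal E$ by a small term plus $\mathcal E/2$.

**Boundary reaction.** If $\partial\mathcal C=\emptyset$, then $\ell_t=0$. Otherwise, fix a smooth $\psi$ with $\partial_\nu\psi=1$ on $\partial\mathcal C$. Sum Lemma A.1 for $\psi$ over $j\le t<T$. For large $\rho$, the term $K\bar\delta\,\mathbb E\ell_t$ is absorbed by $b^{-1}\mathbb E\ell_t$. With (A.5),

$$
\sum_{t=j}^{T-1}\mathbb E\ell_t\le K\big(|\mathbb E\psi(z_T)-\mathbb E\psi(z_j)|+\delta+s_T-s_j\big).
$$

Replacing $z_j,z_T$ by $Z_{s_j},Z_{s_T}$ costs $K\mathcal E$. By (A.7), $|\frac d{ds}\mathbb E\psi(Z_s)|\le Ks^{-1/2}$. Hence

$$
\sum_{t=j}^{T-1}\mathbb E\ell_t\le K\Big(\mathcal E+\delta+\int_{s_j}^{s_T}(1+s^{-1/2})\,ds\Big). \tag{A.8}
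$$

**Telescoping.** Fix a 1-Lipschitz $h$, a final index $T$, and a scale $a\in[\delta,1]$. Put $S=s_T$ and

$$
\varphi_t=P_{S-s_t+a^2}h-\pi h,\qquad Y_t=S-s_{t+1},\qquad M_t=(Y_t+a^2)^{-1/2}e^{-cY_t}.
$$

Each $\varphi_t$ satisfies $\partial_\nu\varphi_t=0$. By (A.5) and (A.7),

$$
\mathbb Eh(z_T)-\mathbb Eh(Z_S)=\mathbb E\Phi_{\varphi_T}(z_T,r_T)-\mathbb E\Phi_{\varphi_0}(z_0,r_0)+O(a).
$$

Split the increment at step $t$ into two parts. First advance the chain with $\varphi_{t+1}$ fixed. By Lemma A.1 and (A.7), this contributes

$$
\tau\,\mathbb EL\varphi_{t+1}(z_t)+O\Big(\frac{\tau\delta\,e^{-cY_t}}{Y_t+a^2}+\bar\delta\,M_t\,\mathbb E\ell_t\Big).
$$

Then change the test function, which contributes $\mathbb E\Phi_\chi(z_t,r_t)$ with $\chi=\varphi_{t+1}-\varphi_t$. Since $\partial_sP_sh=LP_sh$, (A.7) gives

$$
|\chi|_k\le K\tau\,(Y_t+a^2)^{-(k+1)/2}e^{-cY_t}\quad(k=1,2),\qquad
|\chi+\tau L\varphi_{t+1}|_0\le K\tau^2(Y_t+a^2)^{-3/2}e^{-cY_t}.
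$$

Use (A.5) and $\tau\le\delta^2\le a^2$. The second contribution is then $-\tau\,\mathbb EL\varphi_{t+1}(z_t)$, up to $O(\tau\delta\,e^{-cY_t}/(Y_t+a^2))$. The generator terms cancel, and summing over $t$ gives

$$
|\mathbb Eh(z_T)-\mathbb Eh(Z_S)|\le K\Big(a+\delta\log\rho+\bar\delta\sum_{t<T}M_t\,\mathbb E\ell_t\Big).
$$

**Closing the estimate.** The weights $M_t$ increase with $t$, up to $M_{T-1}=1/a$. For $s\in(s_t,s_{t+1})$ they satisfy $M_t\le K(S-s)^{-1/2}e^{-c(S-s)}$. Put $M_{-1}=0$. Summation by parts and (A.8) give

$$
\begin{aligned}
\sum_{t<T}M_t\,\mathbb E\ell_t&=\sum_{j<T}(M_j-M_{j-1})\sum_{t=j}^{T-1}\mathbb E\ell_t\\
&\le K\,\frac{\mathcal E+\delta}a+K\int_0^S\frac{e^{-c(S-s)}}{\sqrt{S-s}}\,(1+s^{-1/2})\,ds\ \le\ K\Big(\frac{\mathcal E}a+1\Big).
\end{aligned}
$$

Taking the supremum over $h$ and $T$,

$$
\mathcal E\le K_1\big(a+\delta\log\rho+\bar\delta+\bar\delta\,\mathcal E/a\big),
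$$

with $K_1\ge1$ independent of $a$. Choose $a=2K_1\bar\delta$, which lies in $[\delta,1]$ for large $\rho$. Then $\mathcal E\le K\delta\log\rho$. ∎

### A.5 Proof of Corollary 4.2

Moments stay finite during the finitely many steps with $\rho\tau_t>1$, because $\nabla f$ is Lipschitz and $\mathcal C$ is bounded. Write $\theta_t=\rho\tau_t$. By Proposition 3.2, there is a $t_0$ after which (3.2) holds for $p=3$ and $p=\log\rho$, and $\theta_t\le1$, and $\theta_t-\theta\le\delta$.

Section A.4 used the initial condition only through these moment bounds. Repeat it from time $t_0$, with $s_t=\sum_{t_0\le j<t}\tau_j$ and with $Z$ started from $z_{t_0}$ at $b=2-\theta$. Lemma A.1 is applied at each step with that step's parameters. This creates two new errors.

First, the generator at step $t$ differs from $L$ by at most $K\delta|\varphi|_2$ when applied to $\varphi$. In the telescoping sum, this adds $K\delta\sum_t\tau_tM_t\le K\delta$.

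Second, the coefficients of $\Phi$ vary. For CASAL they are

$$
\kappa=\frac{1-\theta_t}{2-\theta_t},\qquad \eta=\frac{(1-\theta_t)^4}{(2-\theta_t)^2\,(3-3\theta_t+\theta_t^2)},
$$

and both are Lipschitz in $\theta_t\in[0,1]$. Updating them costs $K|\theta_{t+1}-\theta_t|(\delta|\varphi|_1+\delta^2|\varphi|_2)$ per step. By monotonicity, this sums to at most $K\delta$, both in (A.8) and in the telescoping sum.

The bound on $\mathcal E$ is therefore unchanged. Since $s_t\to\infty$, the law of $Z_{s_t}$ tends to $\pi_{2-\theta}$. ∎

### A.6 Proof of Corollary 4.3

The pair $(x,x)$ with $x\sim p_{\mathcal C}$ is feasible for the relaxed problem, so

$$
D(q_\star^x\|p)+\tfrac\rho2\,\mathbb E_{q_\star}|x-z|^2\le D(p_{\mathcal C}\|p).
$$

As $\rho\to\infty$, the laws $q_\star^x$ are therefore tight. Each limit point is supported on $\mathcal C$ and, by lower semicontinuity, has divergence from $p$ at most $D(p_{\mathcal C}\|p)$. The only such law is $p_{\mathcal C}$. Hence $q_\star^x\to\pi_1$ weakly.

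Choose a bounded Lipschitz $g$ with $\pi_1g\ne\pi_2g$. Corollary 4.2 with $\theta=0$, together with (3.2), gives $\limsup_t|\bar q_tg-\pi_2g|\to0$ as $\rho\to\infty$. For large $\rho$, it follows that $\liminf_t|\bar q_tg-q_\star^xg|>0$. Pinsker's inequality concludes. ∎

### A.7 Proof of Corollary 5.1

By induction, $z_t=A\zeta_t$ and $\mu_t=A\tilde\mu_t$. The map $A$ multiplies distances by $\sqrt{c_A}$, so $P_{\mathcal C}$ induces a nearest-point map onto $A^{-1}\mathcal C$. The triple $(x_t,\zeta_t,\tilde\mu_t)$ then follows (2.1) with penalty $c_A\rho$, $\theta=c_A\tau\rho$ and $\omega=\tau\rho$. This gives $b=1-c_A\tau\rho+c_A$. ∎

### A.8 Proof of Proposition 5.2

Along a direction of $\mathcal C$, the iteration is an autonomous linear recursion in three variables. It is a consistent discretization of

$$
dx=-\alpha x\,ds-dz+\sqrt2\,dW,\qquad dz=\rho\,(x-z+\mu)\,ds,\qquad d\mu=\gamma\,(x-z)\,ds .
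$$

The transfer function from the white noise to $z$, in the Laplace variable $y$, is

$$
\frac{\sqrt2\,\rho\,(y+\gamma)}{y^3+a_2y^2+a_1y+a_0},\qquad a_2=\alpha+2\rho,\quad a_1=\rho(\alpha+2\gamma),\quad a_0=\alpha\rho\gamma .
$$

The denominator is the characteristic polynomial. Since $a_1a_2>a_0$, the system is stable by the Routh–Hurwitz criterion. As $\tau\to0$, the discrete Lyapunov equation for the stationary covariance converges to the continuous one.

For a stable cubic, the squared $H_2$ norm of $(b_1y+b_0)/(y^3+a_2y^2+a_1y+a_0)$ equals

$$
\frac{b_1^2a_0+b_0^2a_2}{2a_0(a_1a_2-a_0)} .
$$

Taking $b_1=\sqrt2\,\rho$ and $b_0=\sqrt2\,\rho\gamma$ gives the stated variance. ∎
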